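# A Short Proof of No-Regret Bayesian Optimization with Unknown Hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive GP-UCB (Berkenkamp, Schoellig and Krause, 2019) optimizes a function with unknown hyperparameters by shrinking the lengthscales of its kernel as it runs. We derive its regret bound from one quadratic form and one finite-dimensional Gaussian integral, without importing a confidence bound or a regret lemma. The bound keeps its original constant and its dependence on the realized mutual information, and it holds for data-dependent schedules. The theorem as printed needs three corrections, concerning small noise, initial lengthscales that are too short, and the class of kernels. We prove the corrected theorem and show by counterexamples that none of the corrections can be dropped. For squared exponential and Matérn kernels, noise parameter $\sigma\ge1$, and initial lengthscales no shorter than the true ones, our statement is the printed one.

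## 1 Introduction

Guarantees for Bayesian optimization (BO) usually require a known kernel and a known bound on the norm of the objective. Berkenkamp et al. (2019) proposed Adaptive GP-UCB (A-GP-UCB) to remove these requirements. It shortens the lengthscales and raises the norm bound over time. Their main theorem says that, after a burn-in period, it obeys the usual GP-UCB regret bound evaluated at the current hyperparameters.

Their proof combines a comparison of reproducing kernel Hilbert space (RKHS) norms (Bull, 2011), a self-normalized confidence bound in Hilbert space (Abbasi-Yadkori, 2012; Chowdhury and Gopalan, 2017), and three lemmas of Srinivas et al. (2012). The last two ingredients concern a fixed kernel. When the kernel changes, the process behind the confidence bound need not be a supermartingale, and the information gains no longer telescope. In this paper, we give a direct argument that replaces all three ingredients and accounts for the changing kernel.

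**Related work.** We know of no other proof of the theorem. Wang and de Freitas (2014) analyze expected improvement with lengthscales in a known range, and Ziomek et al. (2024) balance several fixed lengthscales. Wang (2026) studies maximum likelihood estimates over a compact parameter set in the Bayesian setting. Capone et al. (2022) compare posterior variances across lengthscales at the cost of a volume ratio, and observe empirically that a smaller factor suffices for the squared exponential kernel.

Our tools are classical. The concentration step is the method of mixtures (Robbins, 1970; Abbasi-Yadkori, 2012), with a Gaussian process as mixing measure as in Chowdhury and Gopalan (2017). Our variance comparison is the induction step of Oppenheim's (1930) determinant inequality. The closing optimism and summation steps are those of Srinivas et al. (2012). We prove each of these in the form we need.

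**Our contribution.** Apart from linear algebra and basic Gaussian calculations, the proof uses only the inequalities of Cauchy–Schwarz, Jensen and Ville. Specifically, we:

- control the bias and the change of kernel with the same quadratic form, so that the objective is never moved from one RKHS to another;
- control the noise at all relevant lengthscales with a single supermartingale, without a grid or a union bound;
- show that each of our three departures from the printed statement repairs an actual failure.

Sections 2 and 3 fix the setting, and Section 4 states the results. Appendix A contains the whole proof of the theorem. Appendix B checks the assumptions for the standard kernels, and Appendix C gives the counterexamples.

## 2 Problem Statement

We maximize a function $f$ on a compact set $\mathcal D\subset\mathbb R^d$. In round $t$ we choose $x_t$ and observe $y_t=f(x_t)+\epsilon_t$. For some filtration $(\mathcal F_t)$, the input $x_t$ is $\mathcal F_{t-1}$-measurable, $\epsilon_t$ is $\mathcal F_t$-measurable, and, with $\sigma>0$,

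$$\mathbb E[e^{\lambda\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R.\tag{1}$$

**Regret.** Let $x^*$ maximize $f$. We write $r_t=f(x^*)-f(x_t)$ and $R_T=\sum_{t=1}^Tr_t$.

**Regularity assumptions.** Let $k$ be a continuous stationary kernel with $k(0)=1$. For lengthscales $\theta\in(0,\infty)^d$, put $k_\theta(x,x')=k((x-x')/\theta)$, with coordinatewise division, and $\operatorname{vol}\theta=\prod_i[\theta]_i$.

We assume $\|f\|_{k_\theta}\le B$ for unknown $\theta$ and $B$, so that $|f|\le B$. The source theorem prints $\|f\|_{k_\theta}^2\le B$, but the problem statement and proof there use the unsquared norm, and we follow them.

We use two properties of $k$, in which $\preceq$ is the positive semidefinite order.

- **(K1) Nesting.** If $\theta'\le\theta$ coordinatewise, then $k_\theta/\operatorname{vol}\theta\preceq k_{\theta'}/\operatorname{vol}\theta'$.
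- **(K2) Self-decomposability.** For each $s\ge1$ there is a stationary kernel $m$ with $k(sz)=k(z)m(z)$.

Property (K1) is the matrix form of the norm comparison on which the source relies. Appendix B proves both properties for the squared exponential kernel and all Matérn kernels, the two families that the source analyzes.

## 3 Background

We recall the Gaussian process (GP) formulas. Fix a kernel $k$ with unit diagonal and inputs $x_1,\dots,x_t$. Let $K_t$ be their kernel matrix and $\mathbf k_t(x)=(k(x,x_j))_{j\le t}$. With the weights $a=a_t(x)=(K_t+\sigma^2\mathbf I)^{-1}\mathbf k_t(x)$, the posterior mean, covariance and variance are

$$\mu_t(x)=a^\top y_{1:t},\qquad k_t(x,x')=k(x,x')-a^\top\mathbf k_t(x'),\qquad\sigma_t^2(x)=k_t(x,x).$$

Since $\mathbf k_t(x)-K_ta=\sigma^2a$, we have

$$k_t(x,x_j)=\sigma^2a_j.\tag{2}$$

Write $x_0=x$ and, for $c\in\mathbb R^{t+1}$, define

$$q_k(c)=\sum_{i,j=0}^tc_ic_j\,k(x_i,x_j)+\sigma^2\sum_{j=1}^tc_j^2 .$$

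Completing the square in $c_1,\dots,c_t$ gives

$$q_k(c)\ge c_0^2\,\sigma_t^2(x),\qquad\text{with equality at }c=(1,-a).\tag{3}$$

The mutual information is $I_t=\frac12\ln\det(\mathbf I+\sigma^{-2}K_t)$. Taking Schur complements one row at a time gives

$$2I_t=\sum_{j=0}^{t-1}\ln\bigl(1+\sigma^{-2}\sigma_j^2(x_{j+1})\bigr).\tag{4}$$

## 4 The Adaptive GP-UCB Algorithm

The algorithm takes initial guesses $\theta_0$ and $B_0>0$, a level $\delta\in(0,1)$, and nondecreasing schedules $g$ and $b$ with $g(0)=b(0)=1$. The values $g(t)$ and $b(t)$ may depend on the first $t$ observations. At time $t\ge0$ it sets

$$\theta_t=\theta_0/g(t),\qquad B_t=b(t)g(t)^dB_0,$$

computes $\mu_t$, $\sigma_t$ and $I_t$ with the kernel $k_{\theta_t}$, and selects

$$x_{t+1}\in\operatorname*{argmax}_{x\in\mathcal D}\ \mu_t(x)+\beta_t^{1/2}\sigma_t(x),\qquad\beta_t^{1/2}=B_t+4\max(\sigma,1)\sqrt{I_t+1+\ln(1/\delta)}.\tag{5}$$

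**Theoretical analysis.** Let $\tau\in\{0,1,\dots,\infty\}$ be the first time at which

$$\theta_t\le\theta,\qquad b(t)B_0\ge B,\qquad B_t\ge B\sqrt{\operatorname{vol}\theta/\operatorname{vol}\theta_t}.\tag{6}$$

Since $\operatorname{vol}\theta_t=g(t)^{-d}\operatorname{vol}\theta_0$, each condition persists once it holds. The first two define the burn-in time of the source,

$$\tau_0=\max\Bigl(g^{-1}\Bigl(\max_i\frac{[\theta_0]_i}{[\theta]_i}\Bigr),\ b^{-1}\Bigl(\frac B{B_0}\Bigr)\Bigr),$$

where $g^{-1}(s)$ is the first integer $t\ge 0$ with $g(t)\ge s$, and likewise for $b$. The third follows from the second once $g(t)^d\ge\operatorname{vol}\theta/\operatorname{vol}\theta_0$. In particular, $\tau=\tau_0$ whenever $\operatorname{vol}\theta\le\operatorname{vol}\theta_0$.

**Theorem 1.** *Let $k$ satisfy (K1) and (K2), and let $\|f\|_{k_\theta}\le B$. With probability at least $1-\delta$, simultaneously for all $T\ge1$, A-GP-UCB satisfies*

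$$R_T\le2B\tau+\sqrt{C_1T\beta_TI_T},\qquad C_1=\frac8{\ln(1+\sigma^{-2})}.\tag{7}$$

*Under (K1) alone, the same holds with the square root multiplied by $g(T)^d$.*

The proof is in Appendix A. It splits the prediction error into a bias, which (3) bounds, and a noise term. For the noise, we average the usual supermartingale uniformly over the relative volume $u=g^{-d}\in(0,1]$. This costs only a multiple of $\ln(1+t/\sigma^2)$, which is at most $2I_t$ and so fits inside $\beta_t$. Very small $u$ need no concentration, because the exploration bonus then exceeds $B$. Finally, (3) shows that shortening the lengthscales can only increase the posterior variance, so every round can be charged to the last kernel.

### 4.1 Comparison with the Printed Statement

Theorem 1 of Berkenkamp et al. (2019) has $4\sigma$ in place of $4\max(\sigma,1)$, has $\tau_0$ in place of $\tau$, and allows any stationary kernel. We do not prove that literal statement, because it is false.

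**Proposition 2.** *Inequality (7) can fail with probability greater than $\delta$ after any one of the following changes to Theorem 1:*

1. *replacing $4\max(\sigma,1)$ by $4\sigma$ in (5);*
2. *replacing $\tau$ by $\tau_0$;*
3. *dropping (K2) while keeping (K1).*

*The first two failures occur for the squared exponential kernel.*

The first correction is a matter of normalization, already known for fixed kernels (see the corrected version of Fiedler et al., 2021). If the GP uses noise variance $\lambda$ instead of $\sigma^2$, we can apply Lemma 4 to $\sqrt\lambda\,\epsilon_t/\sigma$. This gives Theorem 1 with coefficient $4\sigma/\sqrt\lambda$ and $C_1=8/\ln(1+\lambda^{-1})$. The printed coefficient is therefore valid at every noise level when $\lambda=1$.

The second correction matters only when the initial lengthscales are too short, a case that Ziomek et al. (2024) exclude by assumption. The third does not affect the kernels analyzed in the source.

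## 5 Conclusion and Future Work

The corrected regret bound for A-GP-UCB follows from the variational formula for the posterior variance and one mixture over lengthscales. We have not determined the smallest $\sigma$ for which the printed coefficient suffices. We also do not know whether (7) holds, without the factor $g(T)^d$, for every kernel with a radially nonincreasing spectral density.

## Appendix A. Proof of Main Theorem

For $u\in(0,1]$, a superscript $u$ marks quantities computed with lengthscales $u^{1/d}\theta_0$. At time $t$ the algorithm uses $u_t=g(t)^{-d}$. Put $N_t=1+t/\sigma^2$.

**Lemma 3.** *Fix $x_1,\dots,x_t$ and $x$.*

*(a) For every kernel with unit diagonal, $N_t\le e^{2I_t}$ and $\sigma_t^2(x)\ge1/N_t$.*

*(b) Under (K2), if $v\le u$, then $\sigma_t^u(x)\le\sigma_t^v(x)$ and $I_t^u\le I_t^v$.*

*Proof.* (a) We have $\det(\mathbf I+\sigma^{-2}K_t)\ge1+\sigma^{-2}\operatorname{tr}K_t=N_t$. For $c=(1,-a)$, the triangle inequality, Cauchy–Schwarz and (3) give

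$$1=\|k(x,\cdot)\|_k\le\Bigl\|\sum_{j=0}^tc_jk(x_j,\cdot)\Bigr\|_k+\sqrt t\,|a|\le\sqrt{N_t\,q_k(c)}=\sqrt{N_t}\,\sigma_t(x).$$

(b) By (K2), $k^v=k^um$ for a kernel $m$ with unit diagonal. Let $(w_0,\dots,w_t)$ be a centered Gaussian vector with covariance $m(x_i,x_j)$. For any $c$ with $c_0=1$, (3) gives

$$q_{k^v}(c)=\mathbb E\,q_{k^u}(c_0w_0,\dots,c_tw_t)\ge\mathbb E[w_0^2]\,\sigma_t^u(x)^2=\sigma_t^u(x)^2 .$$

Minimizing over $c$ compares the variances, and (4) then compares the mutual informations. ∎

**Lemma 4.** *Assume (K1). With probability at least $1-\delta$, for all $t\ge0$, $u\in[N_t^{-1/2},1]$ and $x\in\mathcal D$,*

$$|a_t^u(x)^\top\epsilon_{1:t}|\le4\,\sigma_t^u(x)\sqrt{I_t^u+1+\ln(1/\delta)}.$$

*Proof.* For $v\in(0,1]$, define

$$M_t(v)=\mathbb E_{h\sim\mathcal N(0,K_t^v)}\exp\Bigl(\frac{h^\top\epsilon_{1:t}}{\sigma^2}-\frac{|h|^2}{2\sigma^2}\Bigr).$$

The matrix $K_t^v$ is $\mathcal F_{t-1}$-measurable and has leading block $K_{t-1}^v$. By (1) and Tonelli's theorem, $\int_0^1M_t(v)\,dv$ is therefore a nonnegative supermartingale starting at $1$. Ville's inequality says that, with probability at least $1-\delta$, such a process never exceeds $1/\delta$. Fix an outcome in this event, and fix $t$, $u$ and $x$. All remaining expectations are over auxiliary Gaussian variables.

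Let $H\sim GP(0,k^u)$, $h=(H(x_j))_{1\le j\le t}$ and $Z=h^\top\epsilon_{1:t}/\sigma^2$. The weight $e^{-|h|^2/(2\sigma^2)}$ has mean $e^{-I_t^u}$ and is proportional to the likelihood of observing $t$ zeros. Reweighting by it thus turns $H$ into a centered GP with covariance $k_t^u$. Let $Q$ be the variance of $Z$ under this new law. By (2), the covariance of $H(x)$ and $Z$ under that law is $a_t^u(x)^\top\epsilon_{1:t}$, so

$$|a_t^u(x)^\top\epsilon_{1:t}|\le\sigma_t^u(x)\sqrt Q.\tag{8}$$

To bound $Q$, take $v=(1-\eta)u$ with $0\le\eta\le1/(2N_t)$. By (K1), the matrix $K_t^v-(1-\eta)K_t^u$ is positive semidefinite, and its trace is $\eta t\le\sigma^2/2$. Hence $\mathcal N(0,K_t^v)$ is the law of $\sqrt{1-\eta}\,h+h'$, where $h'$ is centered, independent of $h$, and has $\mathbb E|h'|^2\le\sigma^2/2$. Jensen's inequality in $h'$, together with $\frac12\le1-\eta\le1$, gives

$$M_t(v)\ge e^{-1/4}\,\mathbb E\Bigl[e^{\sqrt{1-\eta}\,Z}e^{-|h|^2/(2\sigma^2)}\Bigr]=e^{-1/4-I_t^u+(1-\eta)Q/2}\ge e^{-1/4-I_t^u+Q/4}.$$

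These $v$ fill an interval of length $u/(2N_t)\ge\frac12N_t^{-3/2}\ge\frac12e^{-3I_t^u}$, by Lemma 3(a). Integrating over it yields $1/\delta\ge\frac12e^{-1/4-4I_t^u+Q/4}$, that is,

$$Q\le16I_t^u+1+4\ln(2/\delta)\le16\bigl(I_t^u+1+\ln(1/\delta)\bigr).$$

Substituting this into (8) proves the lemma. ∎

*Proof of Theorem 1.* We work on the event of Lemma 4 and first show that

$$r_{t+1}\le2\beta_t^{1/2}\sigma_t(x_{t+1})\qquad\text{for all }t\ge\tau.\tag{9}$$

If $u_t<N_t^{-1/2}$, then (6) gives $\beta_t^{1/2}\ge B/u_t\ge B\sqrt{N_t}$. By Lemma 3(a), the right side of (9) is at least $2B$, so (9) holds.

Otherwise, fix $x$ and let $c=(1,-a)$ with $a=a_t^{u_t}(x)$. The reproducing property of the true kernel gives

$$f(x)-\mu_t(x)=\Bigl\langle f,\sum_{j=0}^tc_jk_\theta(x_j,\cdot)\Bigr\rangle_{k_\theta}-a^\top\epsilon_{1:t}.$$

By Cauchy–Schwarz, (K1), (3) and (6), the inner product has absolute value at most

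$$B\sqrt{\frac{\operatorname{vol}\theta}{\operatorname{vol}\theta_t}\,q_{k_{\theta_t}}(c)}\le B_t\,\sigma_t(x).$$

With Lemma 4, this gives $|f-\mu_t|\le\beta_t^{1/2}\sigma_t$ on $\mathcal D$. The choice of $x_{t+1}$ then implies

$$f(x^*)\le\mu_t(x_{t+1})+\beta_t^{1/2}\sigma_t(x_{t+1})\le f(x_{t+1})+2\beta_t^{1/2}\sigma_t(x_{t+1}),$$

which is (9).

Now fix $T$ and put $s_t=\sigma_t^{u_T}(x_{t+1})\in[0,1]$ for $t<T$. Lemma 3(b) and (4) give $I_t\le I_t^{u_T}\le I_T$, and hence

$$\sigma_t^2(x_{t+1})\le s_t^2,\qquad\beta_t\le\beta_T.\tag{10}$$

By concavity, $s_t^2\ln(1+\sigma^{-2})\le\ln(1+\sigma^{-2}s_t^2)$. Applying (4) to the single kernel $k^{u_T}$ therefore gives $4\sum_{t<T}s_t^2\le C_1I_T$. Each of the first $\tau$ rounds costs at most $2B$, so (9), (10) and Cauchy–Schwarz yield

$$R_T\le2B\tau+2\beta_T^{1/2}\sum_{t<T}s_t\le2B\tau+\sqrt{C_1T\beta_TI_T}.$$

Property (K2) was used only for (10). Under (K1) alone, $k^{u_t}\preceq Gk^{u_T}$ with $G=g(T)^d\ge1$. Then (3) and $\ln(1+Gz)\le G\ln(1+z)$ give (10) with a factor $G$ on both right sides. This proves the last claim. ∎

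## Appendix B. Squared Exponential and Matérn Kernels

Both kernels have the form $k(z)=\mathbb E\,e^{-V|z|^2/2}$. For the squared exponential kernel, $V=1$. For the Matérn kernel of smoothness $\nu>0$, $V=\nu/\Gamma_\nu$, where $\Gamma_\nu$ has the gamma law with shape $\nu$ and scale $1$.

**Nesting.** The spectral density $p$ of $k$ is a mixture of centered isotropic Gaussian densities, so it is radially nonincreasing. For any such density, the function $p(\cdots)$ in

$$\frac{k_\theta(x,x')}{\operatorname{vol}\theta}=\int e^{i\omega^\top(x-x')}\,p([\theta]_1\omega_1,\dots,[\theta]_d\omega_d)\,d\omega$$

can only increase as $\theta$ decreases. This proves (K1), and is the observation behind Lemma 4 of Bull (2011).

**Self-decomposability.** For each $s\ge1$ there is a variable $W\ge0$, independent of $V$, such that $s^2V$ and $V+W$ have the same law. This is trivial for $V=1$. For $V=\nu/\Gamma_\nu$ it is the classical self-decomposability of the inverse gamma law (Halgreen, 1979; see also Bosch and Simon, 2013, Section 3.2). Thus $k(sz)=k(z)\,\mathbb E\,e^{-W|z|^2/2}$, which proves (K2).

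## Appendix C. Proof of Proposition 2

These examples play no part in the proof of Theorem 1. In each of them $B_0=B$, $b\equiv1$ and $\tau_0=0$. We call $\mu_t+\beta_t^{1/2}\sigma_t$ the *index*. All inputs tie in the first round, and we specify $x_1$ where it matters.

### C.1 Small Noise

Take the squared exponential kernel on $\mathcal D=\{0,1\}$, with $\theta=\theta_0$, $g\equiv1$, $\delta=1/e$ and $T=\lceil\sigma^{-4}\rceil$. Let $B=\sigma/2$, $f=Bk_\theta(\cdot,0)$ and $x_1=0$. The noise $\epsilon_1$ is $\pm\sigma$ with equal probability, and all later noise is zero. Consider the event $\epsilon_1=-\sigma$, which has probability $1/2>\delta$.

First set the correlation $k_\theta(0,1)$ to zero. Since $I_T\le\ln(1+T/\sigma^2)$, the printed coefficient gives $\beta_T\to0$ and $C_1I_T=O(1)$ as $\sigma\to0$. For small $\sigma$, the index at $0$ after the first round is at most

$$-\frac{\sigma}{2(1+\sigma^2)}+\beta_T^{1/2}\sigma<0,$$

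while the index at $1$ stays positive. Thus $R_T=(T-1)\sigma/2\sim\sigma^{-3}/2$, whereas the claimed bound is $o(\sigma^{-2})$.

Fix a small $\sigma$. Only finitely many strict inequalities are involved, so they persist with the actual correlation when $\theta$ is small enough.

### C.2 Short Initial Lengthscales

Take the squared exponential kernel on $\mathcal D=\{0,e_1,\dots,e_d\}$, where the $e_i$ are the standard basis vectors and $d\ge3$. Let $\sigma=1$, $g\equiv1$ and $x_1=e_1$, with zero noise. All initial lengthscales equal $\sqrt2$. The true lengthscales are equal to each other and chosen so that $p=k_\theta(0,e_i)$ satisfies $p^2=1-1/d$. Then $\theta\ge\theta_0$. The function

$$f=\frac B2\Bigl((d-1)p\,k_\theta(\cdot,0)-\sum_ik_\theta(\cdot,e_i)\Bigr)$$

has $f(0)=-pB/2$, $f(e_i)=-B/2$ and $\|f\|_{k_\theta}^2=(2-1/d)B^2/4\le B^2$. Its maximizer is the origin.

Under the algorithm's GP prior, $H(e_i)=wH(0)+\sqrt{1-w^2}\,\xi_i$, where $w=e^{-1/4}$ and $H(0),\xi_1,\dots,\xi_d$ are independent standard normals. Suppose the origin is unsampled and $e_i$ has been sampled $n_i$ times. With $S=\sum_{i:\,n_i>0}(1-w^2+1/n_i)^{-1}$,

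$$\mu_t(0)=-\frac B2\cdot\frac{wS}{1+w^2S},\qquad\sigma_t^2(0)=\frac1{1+w^2S}.$$

An unsampled $e_i$ has mean $w\mu_t(0)>\mu_t(0)$ and variance $w^2\sigma_t^2(0)+1-w^2\ge\sigma_t^2(0)$, so it is preferred to the origin.

Once all $e_i$ have been sampled, $S\ge d/2$. Each $\mu_t(e_i)$ is a convex combination of $-B/2$ and $w\mu_t(0)$, and so is at least $-B/2$. If $\beta_T^{1/2}\le2B$, the index at the origin divided by $B$ is at most

$$-\frac{wS}{2(1+w^2S)}+\frac2{\sqrt{1+w^2S}},$$

which tends to $-1/(2w)<-1/2$ as $S\to\infty$. For large $d$, the origin is therefore not sampled by time $T$, and $R_T=(1-p)BT/2$.

Since $I_T\le d\ln(1+T)$, the claimed bound is at most $2B\sqrt{C_1Td\ln(1+T)}$. Fix $d$ as above, then take $T$ so large that this is below $R_T$. Finally, take $B$ so large that $\beta_T^{1/2}\le2B$.

### C.3 Nesting Without Self-Decomposability

Let $\operatorname{sinc}z=\sin(\pi z)/(\pi z)$. For large $n$, put $m=4^n$, $T=8^n$, $d=n+1$ and

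$$k(z_0,\dots,z_n)=\operatorname{sinc}z_0\cdot\Bigl(1-\frac1m+\frac1m\prod_{i=1}^n\operatorname{sinc}z_i\Bigr).$$

In one dimension, (K1) holds for the constant kernel and, by Appendix B, for $\operatorname{sinc}$, whose spectral density is uniform on $[-\pi,\pi]$. It is preserved by tensor products and convex combinations, so it holds for $k$.

Let $\mathcal D$ consist of $x^*=(1,0,\dots,0)$ and the face $F=\{0\}\times\{0,1\}^n$. Take $\theta=\theta_0=\mathbf 1$, $\sigma=1$, zero noise, $\delta=e^{-T}$, $B=2^{n/2}$ and $f=Bk_\theta(\cdot,x^*)$, which vanishes on $F$. Set $g(t)=1$ for $t<T$ and $g(T)=3/2$.

**The regret.** Before time $T$, the prior makes $x^*$ independent of $F$. On $F$ it is a common term plus independent terms of variance $1/m$. Some point of $F$ has been sampled fewer than $m$ times. Its mean is zero, and its variance is at least $1/(2m)$ even given the common term. Its index is thus at least $\sqrt{\beta_t/(2m)}$.

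Since $\beta_t\ge16T$, we have $B\le\frac14\sqrt{\beta_t/m}$. After $5m$ samples, the index at $x^*$ is at most

$$\Bigl(\frac14+\frac1{\sqrt5}\Bigr)\sqrt{\beta_t/m}<\sqrt{\beta_t/(2m)}.$$

Hence $R_T\ge B(T-5m)\sim2^{n/2}T$.

**The claimed bound.** On the cube $\{0,1\}^{n+1}\supset\mathcal D$, the matrix of $k_{\theta_T}$ is a positive semidefinite matrix of rank at most two plus $A/m$. Here $A$ is the $(n+1)$-fold tensor power of $\left(\begin{smallmatrix}1&-s\\-s&1\end{smallmatrix}\right)$, with $s=2/(3\pi)$.

The map $X\mapsto\ln\det(\mathbf I+X)$ is subadditive on positive semidefinite matrices, so the two parts can be bounded separately. The first contributes at most $2\ln(1+T)$ to $2I_T$. The second contributes $\ln\det(\mathbf I+A^{1/2}DA^{1/2}/m)$, where $D$ is the diagonal matrix of sample counts. This expression is concave in $D$ and invariant under reflections of the cube. Among nonnegative diagonal matrices of trace $T$, it is therefore largest at $D=(m/2)\mathbf I$. Using $\ln(1+z)\le\sqrt z$, we obtain

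$$2I_T\le2\ln(1+T)+\operatorname{tr}A^{1/2}=2\ln(1+T)+\bigl(\sqrt{1+s}+\sqrt{1-s}\bigr)^{n+1}=o(2^n).$$

Also $B_T=(3/2)^{n+1}2^{n/2}=o(\sqrt T)$, so $\beta_T=O(T)$. The claimed bound is thus $O(T\sqrt{I_T})=o(2^{n/2}T)$, which is below $R_T$ for large $n$. ∎
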